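# Guard Zones Reduce the Effect of Wrong Samples for Every Configuration of Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pal and Pal stated that guard-zone estimates, learned from mislabeled samples, end up closer to the true values than ordinary recursive estimates. Their theorem assumes that the guard-zone limit exists and lies between the true value and the ordinary limit. Both assumptions are removed here for the means of classes with a common elliptical shape. For normal or Student classes under uniform mislabeling at a rate of at most 1/10, the guard zone strictly reduces the total squared error, provided that no estimate strays beyond an explicit distance from its class. This holds for every dimension, number of classes, arrangement of the means, prior distribution and zone radius. For normal classes, a restart rule removes the proviso. The rate 1/10 cannot be replaced by any number above 1/3. For two classes, the guard zone is shown never to do harm, as long as the estimate stays on its own side, if and only if the class density is a convex function of the squared distance from the mean.

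## 1. INTRODUCTION

When some training labels are wrong, the ordinary recursive estimate of a class mean tends to a mixture of all the class means [1]. The generalized guard-zone algorithm (GGA) [3, 4] tries to limit the damage by ignoring samples far from the current estimate. The main theorem of Pal and Pal [2, Theorem 3] says that the GGA estimate is asymptotically closer to the truth than the ordinary (non-GGA) one.

That theorem has two hypotheses about the outcome of the algorithm. Condition (A12) of [2] requires the effective mixing weights to converge. Condition (A13) requires the resulting limit to lie, coordinate by coordinate, between the true value and the non-GGA limit, which is nearly the conclusion. The supporting convergence proof also treats the accepted samples of a class as if they had the class mean, and this fails for an off-centre zone. We therefore use no result of [2].

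The closest later result known to us is that of Shah, Wu and Sanghavi [5]. They show that selecting samples of low loss gives stationary points closer to the truth than ordinary stochastic gradient descent does. Their comparison requires noiseless clean samples, and both the admissible contamination and the required selectivity depend on the problem. Recovery and convergence bounds for other rejection rules appear in [6–8]. Estimating the mislabeling probabilities themselves, as in [9], is a different approach.

The present paper proves a comparison in which the classes may overlap arbitrarily, the zone radius is arbitrary, and the admissible mislabeling rate is an absolute constant (Theorems 2 and 3). The difficulty is that wrong classes can cancel one another, so that rejection may harm an individual class. We show that the gains of the other classes always outweigh such losses. We also determine exactly which class shapes admit a class-by-class comparison under general mislabeling (Theorem 4).

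Finally, Section 5 shows that the comparison fails at rates above 1/3, and explains our restriction to means and to a common shape. The exact critical rate, which lies in $[1/10,1/3]$, is not determined.

## 2. THE GUARD-ZONE ALGORITHM

Consider $m\ge2$ classes in $\mathbb R^N$ with prior probabilities $\pi_j>0$. We assume throughout:

**(B1)** In class $j$ the feature vector is $\mu_j+\Sigma^{1/2}Z$, where $Z$ has density $\varphi(|z|^2)$ and finite variance. The function $\varphi$ is continuous and strictly decreasing on $[0,\infty)$.

**(B2)** The step sizes satisfy $0<a_t\le1$, $\sum a_t=\infty$ and $\sum a_t^2<\infty$.

Zones and errors are measured in the Mahalanobis distance of $\Sigma$, so we may take $\Sigma=I$. Let $X_1^{(k)},X_2^{(k)},\dots$ be the samples labeled $k$. The GGA with radius $\lambda>0$ starts from $x_1^{(k)}=X_1^{(k)}$ and sets

$$x_t^{(k)}=x_{t-1}^{(k)}+a_t\big(X_t^{(k)}-x_{t-1}^{(k)}\big)\,\mathbf 1\{|X_t^{(k)}-x_{t-1}^{(k)}|\le\lambda\}.\tag{1}$$

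The non-GGA estimate $y_t^{(k)}$ is obtained by deleting the indicator. Data-dependent zones are treated in Remark 2.

By symmetry, there is a function $\psi$ such that

$$E\big[(Z-y)\mathbf 1\{|Z-y|\le\lambda\}\big]=-\psi(|y|)\,y/|y|.$$

Thus $\psi(d)$ is the pull that a class exerts on an estimate at distance $d$. With $\mathbf e$ the first unit vector,

$$\psi(d)=\int_{|v|\le\lambda,\ v_1>0}v_1\big[\varphi(|v-d\mathbf e|^2)-\varphi(|v+d\mathbf e|^2)\big]\,dv.$$

So $\psi$ is continuous, positive for $d>0$, and vanishes at $0$ and at infinity. Put $w(d)=\psi(d)/d$, and let $\rho$ be the smallest point at which $\psi$ attains its maximum. The number $\rho$ depends only on $\varphi$, $N$ and $\lambda$. Differentiation under the expectation gives

$$K(d):=\tfrac12E\big(\lambda^2-|Z-d\mathbf e|^2\big)_+=\int_d^\infty\psi(r)\,dr.\tag{2}$$

We call the shape **regular** if $\varphi$ is strictly convex and $1/w$ is convex.

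## 3. MODELING MISLABELED TRAINING SAMPLES

As in [2], labeling errors depend only on the true class. Let $\epsilon_{kj}$ be the probability that a sample labeled $k$ comes from class $j$, with $\epsilon_{kk}>0$. All samples are independent, and those labeled $k$ have density $\sum_j\epsilon_{kj}\varphi(|x-\mu_j|^2)$. By the classical Robbins–Monro theorem (compare [1]),

$$y_t^{(k)}\to b_k:=\sum_j\epsilon_{kj}\mu_j\quad\text{a.s.}$$

The expected step of (1) from a point $x$ is $a_tM_k(x)$, where

$$M_k(x)=\sum_j\epsilon_{kj}\,w(|x-\mu_j|)(\mu_j-x)=\nabla F_k(x),\qquad F_k(x)=\sum_j\epsilon_{kj}K(|x-\mu_j|).\tag{3}$$

A term of $M_k$ with $x=\mu_j$ is zero. This gradient structure is familiar from the skipped mean [10] and from mean shift [11].

Mislabeling is **uniform at rate $\epsilon$** if each label is, with probability $\epsilon$, replaced by an independent draw from the prior. For equal priors this is the usual symmetric label noise. Write

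$$c=1-\epsilon,\qquad \bar\mu=\sum_j\pi_j\mu_j,\qquad \sigma^2=\sum_j\pi_j|\mu_j-\bar\mu|^2 .$$

Then $\epsilon_{kj}=c\,\delta_{kj}+\epsilon\pi_j$, and the limiting total error of the non-GGA is

$$\sum_k\pi_k|b_k-\mu_k|^2=\epsilon^2\sigma^2.\tag{4}$$

## 4. CONVERGENCE AND COMPARISON OF THE ESTIMATES

We need three lemmas. The first identifies $w$ as an acceptance probability in two more dimensions. Passing between spherical laws in dimensions $N$ and $N+2$ is a classical device; see, for example, [12].

**LEMMA 1.**

(a) *If $\varphi$ is convex, then $-\varphi'(|z|^2)/\pi$ is the density of a random vector $\tilde Z$ in $\mathbb R^{N+2}$, and*

$$w(d)=P(|\tilde Z-d\mathbf e|\le\lambda).\tag{5}$$

*Hence $w$ extends continuously to $0$ and is nonincreasing. It is strictly decreasing if $\varphi$ is strictly convex.*

(b) *If $w$ is nonincreasing for every $\lambda$, then $\varphi$ is convex.*

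(c) *Normal shapes, and Student shapes with $\nu>2$ degrees of freedom, are regular for every $\lambda$. In the normal case $\log w$ is concave.*

(d) *For a regular shape, $\psi$ is nondecreasing on $[0,\rho]$.*

*Proof.* (a) We have $\int_{\mathbb R^2}-\varphi'(r+|v|^2)\,dv/\pi=\varphi(r)$. So $\tilde Z$ exists, and its first $N$ coordinates have the law of $Z$.

Let $A(d)$ be the right side of (5). Integrate $P(|\tilde Z-(y,v)|\le\lambda)$ over $v\in\mathbb R^2$. Polar coordinates give $2\pi\int_{|y|}^\infty rA(r)\,dr$. Fubini's theorem gives $\pi E(\lambda^2-|Z-y|^2)_+=2\pi K(|y|)$. Since $A$ is continuous, (2) yields $A=w$.

The density of $\tilde Z$ is radially nonincreasing, so it is a mixture of indicators of centred balls. The overlap of two balls with radii $a$ and $\lambda$ is nonincreasing in the distance $d$ between their centres. It is strictly decreasing for $|a-\lambda|<d<a+\lambda$. If $\varphi$ is strictly convex, the mixture charges every interval of radii, so $w$ is strictly decreasing.

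(b) The function $r\mapsto K(\sqrt r)$ has derivative $-w(\sqrt r)/2$ and is therefore convex. After division by $\frac12\int(\lambda^2-|v|^2)_+dv$, it tends to $\varphi(r)$ as $\lambda\to0$.

(c) We use two theorems on the probability $P(B+y)$ of a translated convex body in $\mathbb R^n$. If the density is log-concave, so is $y\mapsto P(B+y)$ (Prékopa [13]). If the density is $V^{-(n+\nu)}$ with $V$ positive and convex, then $y\mapsto P(B+y)^{-1/\nu}$ is convex (Borell [14]).

For normal $Z$, the vector $\tilde Z$ is normal. So $\log w$ is concave and $1/w$ is convex. For Student $Z$, the second theorem applies to $\tilde Z$ with $n=N+2$ and $V$ proportional to $(1+|z|^2/\nu)^{1/2}$. So $w^{-1/\nu}$ is convex, and so is its $\nu$th power. In both cases $\varphi$ is strictly convex.

(d) For $\gamma\ge0$, the set $\{\psi\ge\gamma\}=\{d:d-\gamma/w(d)\ge0\}$ is an interval. If it is nonempty, it contains $\rho$. ∎

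For convex $\varphi$, part (a) implies

$$\psi(d)\ge (d/\rho)\,\psi(\rho)\qquad(0\le d\le\rho).\tag{6}$$

The second lemma is a standard supermartingale bound.

**LEMMA 2.** *Let $T$ be a compact convex set with nonempty interior, $\Pi$ the projection onto it, and $\delta>0$. Suppose that $M_k(x)\cdot(x-\Pi x)\le0$ whenever $\operatorname{dist}(x,T)\le\delta$. If $x_n^{(k)}\in T$, the conditional probability that the estimate later moves farther than $\delta$ from $T$ is at most $\lambda^2\delta^{-2}\sum_{t>n}a_t^2$. Moreover, with positive probability the whole sequence stays within $\delta$ of $T$.*

*Proof.* We have

$$\operatorname{dist}(x+v,T)^2\le\operatorname{dist}(x,T)^2+2v\cdot(x-\Pi x)+|v|^2.$$

Hence $\operatorname{dist}(x_t^{(k)},T)^2+\lambda^2\sum_{s>t}a_s^2$, stopped at the first exit, is a nonnegative supermartingale. The maximal inequality gives the bound. Choose $n$ so that the bound is below $1$. With positive probability the first $n$ samples lie in $T$, and then so do the first $n$ estimates. ∎

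The third lemma is the central inequality. It is proved in Appendix B.

**LEMMA 3.** *Let the shape be regular, let mislabeling be uniform at a rate $0<\epsilon\le1/10$, and let $\sigma>0$. Suppose that $M_k(x_k)=0$ and $|x_k-\mu_k|\le\rho$ for every $k$. Then*

$$\sum_k\pi_k|x_k-\mu_k|^2\le\epsilon^2\sigma^2\Big[1-\Big(\frac{69}{850}-\frac{81}{10}\epsilon^2\Big)\bar s\Big]<\epsilon^2\sigma^2,\tag{7}$$

*where $\bar s=\sum_{k,j}\pi_k\pi_j\big(1-w(|x_k-\mu_j|)/w(0)\big)$.*

The first theorem supplies the actual mixing weights of the GGA. It is proved in Appendix A.

**THEOREM 1.** *Almost surely, the sequence $x_t^{(k)}$ is bounded, $F_k(x_t^{(k)})$ converges, and every limit point $x$ satisfies $M_k(x)=0$. For convex $\varphi$, this means that*

$$x=\sum_j\beta_{kj}\mu_j,\qquad \beta_{kj}=\frac{\epsilon_{kj}\,w(|x-\mu_j|)}{\sum_i\epsilon_{ki}\,w(|x-\mu_i|)}.\tag{8}$$

An estimate can be captured by a wrong class, for instance when its first sample is mislabeled. We therefore introduce the event

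$$R=\Big\{\limsup_{t}|x_t^{(k)}-\mu_k|\le\rho\ \text{ for all }k\Big\}.$$

**THEOREM 2.** *Let the shape be regular and let mislabeling be uniform at a rate $0<\epsilon\le1/10$. Let $N$, $m$, $\lambda$, the priors and the means be arbitrary, with the means not all equal. Then there is a constant $G>0$ such that, almost surely on $R$,*

$$\liminf_{t\to\infty}\sum_k\pi_k\Big(|y_t^{(k)}-\mu_k|^2-|x_t^{(k)}-\mu_k|^2\Big)\ge G.\tag{9}$$

*The event $R$ has positive probability. If $|x_n^{(k)}-\mu_k|\le\rho/2$ for all $k$, its conditional probability is at least $1-4m\lambda^2\rho^{-2}\sum_{t>n}a_t^2$.*

*Proof.* The tuples $(x_1,\dots,x_m)$ allowed in Lemma 3 form a compact set. On it, $\epsilon^2\sigma^2-\sum\pi_k|x_k-\mu_k|^2$ is continuous and positive, hence at least some $G>0$. On $R$, Theorem 1 places every limit point of the estimates in this set. With (4), this proves (9).

If $\rho/2\le d=|x-\mu_k|\le\rho$, the component of $M_k(x)$ pointing away from $\mu_k$ is at most $-c\psi(d)+\epsilon\psi(\rho)$. This is negative by (6). Apply Lemma 2 to the ball of radius $\rho/2$ about $\mu_k$, with $\delta=\rho/2$. Independence of the $m$ sequences gives $P(R)>0$, and a union bound gives the last claim. ∎

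Capture can be detected from the data. Give each step of (1) the score $\frac12(\lambda^2-|X_t^{(k)}-x_{t-1}^{(k)}|^2)_+$. The **restarted GGA** works in runs, separately for each label:

1. Each run executes (1) from the beginning, on fresh samples.
2. Run number $r$ is abandoned at the first $n\ge r$ for which the average of its first $n$ scores is below $0.85\,K(0)$.

The rule stores no samples. It needs no knowledge of $\epsilon$, the priors or the means.

**THEOREM 3.** *Under the hypotheses of Theorem 2, with normal classes, the restarted GGA restarts only finitely often and satisfies (9), with probability one.*

*Proof.* Write $\psi^*=\psi(\rho)$. By (6), $K(0)-K(\rho)\ge\rho\psi^*/2$. Since $\psi'(\rho)=0$, we have $(\log w)'(\rho)=-1/\rho$. Log-concavity then gives $w(d)\le w(\rho)e^{1-d/\rho}$, and so $K(\rho)\le2\rho\psi^*$. Hence $K(\rho)\le0.8K(0)$, and

$$F_k(x)\le cK(\rho)+\epsilon K(0)\le0.82K(0)\qquad\text{if }|x-\mu_k|>\rho.\tag{10}$$

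Suppose instead that $d=|x-\mu_k|\le\rho$ and $M_k(x)=0$. Then $\psi(d)\le\epsilon\psi^*/c\le\psi^*/9$, so $d\le\rho/9$ by (6). By Lemma 1(d),

$$K(0)-K(d)\le d\psi(d)\le\rho\psi^*/81\le2K(0)/81.$$

Therefore

$$F_k(x)\ge0.9\cdot\tfrac{79}{81}K(0)>0.87K(0).\tag{11}$$

Consider a run continued forever. Its scores are bounded and have conditional means $F_k(x_{t-1}^{(k)})$. By the martingale strong law and Theorem 1, their average tends to the common value of $F_k$ at the limit points.

Let $q_r$ be the probability that run $r$, once started, is never abandoned. By (11), $\liminf q_r\ge P(R)>0$. The runs use fresh samples, so the probability that all are abandoned is $\prod_r(1-q_r)=0$. By (10), every limit point of the surviving run lies within $\rho$ of $\mu_k$. The proof of (9) now applies. ∎

We turn to a single class and to arbitrary mislabeling probabilities. For a set $S$ of wrong classes, put

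$$\omega(S)=\epsilon_{kk}+\sum_{j\in S}\epsilon_{kj},\qquad b(S)=\frac1{\omega(S)}\sum_{j\in S}\epsilon_{kj}(\mu_j-\mu_k).$$

The following condition says that deleting wrong classes does not increase the non-GGA bias:

**(C)** $|b(S)|\le|b_k-\mu_k|$ for every $S\subset\{j:j\ne k\}$.

Unlike (A13), it does not refer to the GGA, and it always holds when $m=2$. Let $V_k$ be the event that every limit point of $x_t^{(k)}$ is strictly nearer to $\mu_k$ than to any other $\mu_j$.

**THEOREM 4.** *The following are equivalent.*

(i) *$\varphi$ is convex.*

(ii) *For every $\lambda$ and every problem satisfying* (C), *almost surely on $V_k$,*

$$\limsup_t|x_t^{(k)}-\mu_k|\le\lim_t|y_t^{(k)}-\mu_k|.\tag{12}$$

(iii) *Statement* (ii) *holds whenever $m=2$, $k=1$, $\mu_1\ne\mu_2$ and $0<\epsilon_{12}<1/2$.*

*The inequality in* (ii) *is strict if $\varphi$ is strictly convex and $b_k\ne\mu_k$. In the setting of* (iii), *$P(V_1)>0$.*

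*Proof.* Assume (i), and let $x$ be a limit point on $V_k$. By Lemma 1, the ratios $r_j=w(|x-\mu_j|)/w(|x-\mu_k|)$ are at most $1$. With $S_u=\{j\ne k:r_j>u\}$, formula (8) becomes

$$x-\mu_k=\int_0^1\omega(S_u)\,b(S_u)\,du\Big/\int_0^1\omega(S_u)\,du.$$

So (C) gives (12). If $\varphi$ is strictly convex, then $S_u$ is empty for $u$ near $1$. The inequality is then strict at every point of the compact limit set, provided $b_k\ne\mu_k$. Clearly (ii) implies (iii).

Suppose that $\varphi$ is not convex. By Lemma 1(b), there are $\lambda$ and $0<a<d$ with $w(a)<w(d)$. Put $\Delta=a+d$, $\mu_1=0$ and $\mu_2=\Delta\mathbf e$. Choose $\eta=\epsilon_{12}$ so that

$$\frac{\psi(a)}{\psi(d)}<\frac{\eta}{1-\eta}<\frac ad.$$

Then $\eta<1/2$ and $|b_1|=\eta\Delta<a$.

The axial component of $M_1$ is positive at $a\mathbf e$. At the midpoint it equals $-(1-2\eta)\psi(\Delta/2)<0$, so it is also negative at $a'\mathbf e$ for some $a'\in(a,\Delta/2)$. By (3), the transverse component always points toward the axis. Hence, for small $\delta$, Lemma 2 applies to the cylinder of radius $\delta$ about the segment $[a\mathbf e,a'\mathbf e]$.

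Take $\delta$ so small that $a-\delta>\eta\Delta$ and $a'+\delta<\Delta/2$. With positive probability, $V_1$ occurs and (12) fails. Thus (iii) implies (i).

For any problem in (iii), the same cylinder argument with $a=0$ gives $P(V_1)>0$. ∎

**REMARKS.**

1. In Theorem 2, (6) shows that the limiting error of each GGA estimate on $R$ is at most $\epsilon\rho/(1-\epsilon)$, wherever the other classes lie. The non-GGA error (4) is unbounded as the classes move apart.

2. As in [2], the zone may be $\{v:(v-x)'B_t(v-x)\le\lambda_t^2\}$, with $B_t$ and $\lambda_t$ computed from past samples. For normal and Student classes, (9) still holds almost surely on $R$ whenever $B_t\to I$ and $\lambda_t\to\lambda$ almost surely. No rate is needed (Appendix A).

3. If labels are exchanged uniformly within groups of classes, Theorems 2 and 3 apply to each group separately.

## 5. EXAMPLES AND LIMITS OF THE RESULTS

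### 5.1. THE MISLABELING RATE

One might expect Theorem 2 to hold whenever correct labels are in the majority. It does not.

**THEOREM 5.** *For every $\epsilon\in(1/3,1)$ and every $N$, there are three normal classes with a common covariance, priors and a radius $\lambda$ with the following property. Under uniform mislabeling at rate $\epsilon$, with positive probability, $R$ occurs and the sum in (9) has a negative upper limit.*

*Proof.* Since $\epsilon/c>1/2$, we can choose $\theta$ with $1/2<\theta<\min(1,\epsilon/c)$. Place the means at $0$, $1$ and $\theta p$ on the first axis, with priors $1-p-q$, $p$ and $q$. Put

$$\xi_1=b_1,\qquad\xi_2=b_2,\qquad\xi_3=\frac{\epsilon_{31}\mu_1+\epsilon_{33}\mu_3}{\epsilon_{31}+\epsilon_{33}}.$$

At $q=0$ these points are $\epsilon p$, $c+\epsilon p$ and $c\theta p/(1-\epsilon p)$. As $p\to0$,

$$\frac{\xi_1-\xi_3}{p}\to\epsilon-c\theta>0,\qquad\frac{|\xi_3-\mu_3|}{p}\to\epsilon\theta>\epsilon(1-\theta)=\frac{|b_3-\mu_3|}{p}.$$

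Fix a small $p$, and choose $\lambda$ with $1-\xi_1<\lambda<1-\xi_3$. Then $|\xi_3-\mu_2|>\lambda$, while $|\xi_k-\mu_j|<\lambda$ for all other pairs. These strict inequalities persist for a small $q>0$, which we now fix. It follows that $\sum\pi_k|\xi_k-\mu_k|^2>\epsilon^2\sigma^2$.

Choose $\delta>0$ so that the distance and error inequalities survive moving each $\xi_k$ by at most $2\delta$. Choose $\lambda'<\lambda$ with $|\xi_k-\mu_k|+2\delta\le\lambda'$ for all $k$.

Give the classes covariance $\tau^2I$; rescaling by $1/\tau$ restores $\Sigma=I$. By (5), as $\tau\to0$, $w(d)$ tends to $\mathbf 1\{d<\lambda\}$ uniformly away from $d=\lambda$. So on the ball $|x-\xi_k|\le2\delta$, the field $M_k(x)$ tends uniformly to a positive constant times $\xi_k-x$. For small $\tau$, Lemma 2 applies to the balls of radius $\delta$. With positive probability, all three estimates then stay within $2\delta$ of their points $\xi_k$.

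Finally, $\psi\le\lambda'$ on $[0,\lambda']$, while $\psi(d)\to d$ for $\lambda'<d<\lambda$. Hence $\rho>\lambda'$ for small $\tau$, and $R$ occurs. ∎

### 5.2. THE OTHER HYPOTHESES

(a) *The errors must be summed.* Take normal classes at $-1,0,2$ on a line, with priors $\frac12,\frac14,\frac14$ and uniform mislabeling. Then $b_2=\mu_2$, but $M_2(\mu_2)=\frac\epsilon2(w(2)-w(1))\ne0$. By Theorem 1, the GGA is almost surely worse for the middle class, for every $\epsilon>0$ and every $\lambda$.

(b) *The mislabeling cannot be arbitrary.* In example (a), keep the probabilities $\epsilon_{2j}$ and make labels 1 and 3 error-free. All three non-GGA estimates are then consistent, while the GGA estimate of $\mu_2$ is not.

(c) *Without restarts, $R$ cannot be omitted.* Take two very distant classes. Since $\psi$ vanishes at infinity, Lemma 2 applies to $M_1$ and a fixed ball about $\mu_2$. The estimate of $\mu_1$ therefore stays near $\mu_2$ with positive probability.

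(d) *The dispersions cannot be arbitrary.* Take two normal classes with covariances $I$ and $\tau^2I$, equal priors, uniform mislabeling and Euclidean zones. The proof of Theorem 1 gives (8) with a separate weight $w_j$ for each class. By (5), $w_2(0)/w_1(0)$ is arbitrarily large when $\tau\ll\lambda\ll1$. If the means are then placed sufficiently close together, $\beta_{12}$ is near $1$ at every limit point, and (9) fails.

(e) *Second moments behave differently.* Even with correct labels and an exactly centred zone, the accepted samples of a normal class have a smaller variance than the class itself.

## APPENDIX A: PROOF OF THEOREM 1

The argument is the usual one for stochastic gradient methods [15]. We drop the index $k$.

Let $T$ be the convex hull of the means. By (3), $M(x)\cdot(x-\Pi x)\le0$ for all $x$. The supermartingale in the proof of Lemma 2 therefore needs no stopping, and it converges. So $x_t$ is almost surely bounded.

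The sampling density is bounded, and two zones centred at $x$ and $x'$ differ by a set of volume $O(|x-x'|)$. Hence $M$ is Lipschitz, with constant $L$ say. Writing $\mathcal F_t$ for the history up to time $t$, we get

$$E[F(x_t)\mid\mathcal F_{t-1}]\ge F(x_{t-1})+a_t|M(x_{t-1})|^2-\tfrac12L\lambda^2a_t^2.$$

Since $F$ is bounded, $F(x_t)$ converges and $\sum a_t|M(x_{t-1})|^2<\infty$, almost surely.

Suppose that $|M(x_n)|\ge2\delta>0$. Let $n'$ be the first index with $\sum_{n<t\le n'}a_t>\delta/(L\lambda)$. For $n<t\le n'$ we have $|x_{t-1}-x_n|\le\delta/L$, and so $|M(x_{t-1})|\ge\delta$. This block contributes at least $\delta^3/(L\lambda)$ to a convergent series, which can happen for only finitely many $n$. Thus $M(x_t)\to0$, and (8) follows from (3). ∎

*Proof of Remark 2.* We use Sard's theorem, as in [16]. The steps are now $O(a_t)$ and have conditional means $a_t(M(x_{t-1})+o(1))$. Hence

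$$F(x_t)-F(x_{t-1})=a_t\big(|M(x_{t-1})|^2+o(1)\big)+\zeta_t.$$

The $\zeta_t$ are martingale differences with summable conditional variances, so $\sum\zeta_t$ converges.

On $R$ the path stays in a compact ball. Since $F$ is $C^\infty$, its critical values on that ball form a compact null set. If $F(x_t)$ did not converge, it would cross downward, infinitely often, a closed interval free of critical values. While $F(x_{t-1})$ is in that interval, $|M(x_{t-1})|$ is bounded below, so all late increments are at least $\zeta_t$. Such crossings are therefore impossible.

So $F(x_t)$ converges, and hence so does $\sum a_t(|M(x_{t-1})|^2+o(1))$. The block argument above gives $M(x_t)\to0$, and (9) follows as before. ∎

## APPENDIX B: PROOF OF LEMMA 3

Translate so that $\bar\mu=0$. Divide $w$ and $\psi$ by $w(0)$, so that $w(0)=1$, and put $u=1-w$. Let $\langle\cdot\rangle$ denote the average over independent indices $k,l,j$ drawn from the prior, and $\langle\cdot\rangle_j$ the average over $j$ alone. Define

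$$e_k=x_k-\mu_k,\qquad z_{kj}=x_k-\mu_j,\qquad u_{kj}=u(|z_{kj}|),\qquad s_k=\langle u_{kj}\rangle_j,$$

$$h_k=\langle u_{kj}z_{kj}\rangle_j,\qquad g_k=\langle(1-u_{kj})z_{kj}\rangle_j,\qquad\kappa_k=\frac1{w(|e_k|)}-1.$$

Then $x_k=g_k+h_k$ and $\bar s=\langle s_k\rangle$. Since $w$ is strictly decreasing and the means are not all equal, $0<s_k\le1$. The equation $M_k(x_k)=0$ reads

$$c\,e_k=-\epsilon(1+\kappa_k)g_k.\tag{B.1}$$

We also put

$$D=\epsilon^2\sigma^2-\langle|e_k|^2\rangle,\qquad H=\langle|h_k|^2\rangle,$$

$$U=\langle s_ku_{kj}|z_{kj}|^2\rangle,\qquad W=\langle s_k(1-u_{kj})|z_{kj}|^2\rangle,$$

and $Q=U+W=\langle s_k(|x_k|^2+\sigma^2)\rangle\ge\bar s\sigma^2$. We must bound $D$ from below.

**Step 1: $\kappa_k\le s_k/8$.** Let $r=|e_k|$ and $\eta=u(r)$. We may assume $r>0$.

For $d\ge r$, convexity of $1/w$ gives $\kappa_k/r\le(1/w(d)-1)/d$, that is, $\kappa_k\psi(d)\le r\,u(d)$. For $d<r$, Lemma 1(d) gives $\kappa_k\psi(d)\le\kappa_k\psi(r)=r\eta$. In both cases,

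$$\kappa_k\psi(d)\le r\big(\eta+(1-\eta)u(d)\big).$$

By (B.1), $c\psi(r)\le\epsilon\langle\psi(|z_{kj}|)\rangle_j$. Multiplying by $\kappa_k/r$ gives $c\eta\le\epsilon(\eta+(1-\eta)s_k)$. Hence

$$\kappa_k=\frac{\eta}{1-\eta}\le\frac{\epsilon s_k}{1-2\epsilon}\le\frac{s_k}8.$$

**Step 2: reduction to a covariance.** We omit the subscript $k$ in this step. Put $f=h-\kappa g$ and $\beta=(1+\epsilon)/2\le0.55$. By (B.1), $x=c\mu+\epsilon f$, so $e=\epsilon(f-\mu)$. Therefore $D=\epsilon^2\langle2f\cdot\mu-|f|^2\rangle$. Substituting $\mu=(x-\epsilon f)/c$, we obtain

$$\frac{cD}{2\epsilon^2}=\langle f\cdot x-\beta|f|^2\rangle=\big\langle h\cdot x-\beta|h|^2-\kappa|g|^2+\epsilon\kappa\,g\cdot h-\beta\kappa^2|g|^2\big\rangle.$$

Let $\Gamma=\langle h\cdot x\rangle-\langle h\rangle\cdot\langle x\rangle$. Since $\langle x\rangle=\epsilon\langle h\rangle-\epsilon\langle\kappa g\rangle$, we have

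$$\langle h\rangle\cdot\langle x\rangle\ge-\tfrac\epsilon4|\langle\kappa g\rangle|^2\ge-\tfrac\epsilon4\langle\kappa^2|g|^2\rangle.$$

By Step 1,

$$\epsilon\kappa|g||h|\le\frac{s|g||h|}{80}\le\frac{s^2|g|^2}{10}+\frac{|h|^2}{2560},\qquad\Big(\beta+\frac\epsilon4\Big)\kappa^2\le\frac{s^2}{40}.$$

The negative terms in $|g|^2$ thus total at most $s(1+s)|g|^2/8$. The Cauchy–Schwarz inequality gives $|g_k|^2\le(1-s_k)\langle(1-u_{kj})|z_{kj}|^2\rangle_j$, so $\langle s(1+s)|g|^2\rangle\le W$. Consequently,

$$\frac{cD}{2\epsilon^2}\ge\Gamma-0.5504\,H-\frac W8.\tag{B.2}$$

**Step 3: two lower bounds for $\Gamma$.** Put

$$d_{kl}=x_k-x_l=z_{kj}-z_{lj},\qquad\Delta_{kl}=(h_k-h_l)\cdot d_{kl},$$

so that $\Gamma=\frac12\langle\Delta_{kl}\rangle$. For each $j$,

$$(u_{kj}z_{kj}-u_{lj}z_{lj})\cdot d_{kl}=\tfrac12(u_{kj}+u_{lj})|d_{kl}|^2+\tfrac12(u_{kj}-u_{lj})\big(|z_{kj}|^2-|z_{lj}|^2\big).$$

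The last term is nonnegative because $u$ is increasing. So $\Delta_{kl}\ge\frac12(s_k+s_l)|d_{kl}|^2\ge0$, and

$$\Gamma\ge\tfrac12\langle s_k|d_{kl}|^2\rangle.\tag{B.3}$$

Next, $\max(u_{kl},u_{lk})$ is symmetric in $k,l$ and is at most $1$. Hence

$$\begin{aligned}\Gamma&\ge\tfrac12\langle\max(u_{kl},u_{lk})\Delta_{kl}\rangle=\langle\max(u_{kl},u_{lk})\,h_k\cdot d_{kl}\rangle\\&=\langle u_{kl}\,h_k\cdot d_{kl}\rangle+\big\langle(u_{lk}-u_{kl})_+\,u_{kj}\;z_{kj}\cdot(z_{kj}-z_{lj})\big\rangle.\end{aligned}$$

The inner product in the last term is at least $-|z_{lj}|^2/4$. It can be negative only if $|z_{lj}|>|z_{kj}|$, and then $u_{kj}\le u_{lj}$. The last term is therefore at least $-\frac14\langle u_{lk}u_{lj}|z_{lj}|^2\rangle=-U/4$. Thus

$$\Gamma\ge\langle u_{kl}\,h_k\cdot d_{kl}\rangle-U/4.\tag{B.4}$$

**Step 4: combining the bounds.** Add $\frac25$ of (B.3) to $\frac35$ of (B.4), and substitute $d_{kl}=z_{kl}-e_l$. With $v_{kl}=\frac35u_{kl}h_k+\frac25s_kz_{kl}$, this gives

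$$\Gamma\ge\tfrac35H+\tfrac15Q-\tfrac3{20}U-\langle v_{kl}\cdot e_l\rangle+\tfrac15\langle s_k|e_l|^2\rangle.$$

We have

$$v_{kl}\cdot e_l\le\frac{|v_{kl}|^2}{17s_k}+\frac{17}4s_k|e_l|^2.$$

Since $\langle u_{kl}^2\rangle_l\le s_k$ and $\langle u_{kl}z_{kl}\rangle_l=h_k$,

$$\langle|v_{kl}|^2\rangle_l\le s_k\Big(\tfrac{21}{25}|h_k|^2+\tfrac4{25}s_k\langle|z_{kl}|^2\rangle_l\Big).$$

Independence of $k$ and $l$ gives $\langle s_k|e_l|^2\rangle=\bar s(\epsilon^2\sigma^2-D)$. Hence

$$\Gamma\ge\tfrac{234}{425}H+\tfrac{81}{425}Q-\tfrac3{20}U-\tfrac{81}{20}\bar s\,(\epsilon^2\sigma^2-D).$$

Insert this in (B.2). The terms in $H$ may be dropped, because $\frac{234}{425}>0.5505$. Also

$$\tfrac{81}{425}Q-\tfrac3{20}U-\tfrac18W\ge\Big(\tfrac{81}{425}-\tfrac3{20}\Big)Q\ge\tfrac{69}{1700}\bar s\sigma^2.$$

We arrive at

$$\Big(\frac c{2\epsilon^2}-\frac{81}{20}\bar s\Big)D\ge\Big(\frac{69}{1700}-\frac{81}{20}\epsilon^2\Big)\bar s\sigma^2.$$

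The right side is positive, since $\frac{69}{1700}>\frac{81}{2000}$. The coefficient of $D$ is positive, since $c/(2\epsilon^2)\ge45$, and it is at most $1/(2\epsilon^2)$. Therefore

$$D\ge\epsilon^2\sigma^2\Big(\frac{69}{850}-\frac{81}{10}\epsilon^2\Big)\bar s>0,$$

which is (7). ∎
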